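# Order ∛2 is maximal for integral divided difference methods on nonzero-residual least squares problems with at least 60 unknowns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic least squares methods that add one node per step and may use all function values and all first-order integral divided differences between distinct nodes. For maps with a Lipschitz second derivative, we construct such a method that converges locally to any nondegenerate solution with R-order at least ∛2 per node, whatever the dimension and the residual. It uses exact arithmetic, and its number of divided differences per node is proportional to the dimension. With at least 60 unknowns, no such method has a higher worst-case order, however small the nonzero residual is. An example is included.

*Mathematics Subject Classification:* 65K10, 65H10, 65Y20.

*Keywords:* nonlinear least squares, three-point method, divided difference, maximal order, lower bound.

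## 1. Introduction

This paper asks how fast divided differences can locate a solution $x^\star$ of

$$\min_{x\in D} f(x),\qquad f(x)=\tfrac12F(x)^TF(x),\tag{1.1}$$

where $D\subseteq\mathbb R^i$ is open and convex and $F:D\to\mathbb R^j$.

Shakhno and Gnatyshyn [12] and Argyros and Ren [1] studied the iteration

$$x_{n+1}=x_n-(A_n^TA_n)^{-1}A_n^TF(x_n),\tag{1.2}$$

in which $A_n$ is assembled from divided differences. The three-point method (TPM) uses Potra's operator [11],

$$A_n=[x_n,x_{n-1};F]+[x_{n-2},x_n;F]-[x_{n-2},x_{n-1};F].\tag{1.3}$$

Theorem 2.2 of [1] gives the order $1.839\ldots$ when $F(x^\star)=0$. For a small nonzero residual, Theorem 2.1 of [1] gives only linear convergence. We determine how far the latter conclusion can be improved by any use of the same kind of data.

We work with the integral divided difference of [1, Remark 2.3(b)],

$$[x,y;F]=\int_0^1F'(y+s(x-y))\,ds.\tag{1.4}$$

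**Definition 1.1.** A *divided difference method* generates distinct nodes $x_1,x_2,\ldots\in D$, starting points included. After $n$ nodes it knows $F(x_k)$ and $[x_k,x_l;F]$ for all $k,l\le n$ with $k\ne l$. From these data it chooses an approximation $u_n$ and the next node by arbitrary deterministic rules. For a run with $u_n\to x^\star$, the *R-order* is

$$\liminf_{n\to\infty}\big(\log(1/\|u_n-x^\star\|)\big)^{1/n}.$$

Memory and arithmetic are unrestricted, and the form (1.2) is not required. As for (TPM), a step consists of one new node.

We prove two results.

* In every dimension, the order $\sqrt[3]2=1.2599\ldots$ is attainable locally if $F''$ is Lipschitz and $\nabla^2f(x^\star)$ is invertible (Theorem 2.1). The residual need not be small.
* For $i\ge60$, every divided difference method has error at least $\exp(-C2^{n/3})$, for all $n$, on some problem that satisfies the hypotheses of [1] and has an arbitrarily small nonzero residual (Theorem 3.1).

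One might expect the best order to tend to 1 as $i$ grows. A nonzero residual brings $F''$ into $\nabla^2f(x^\star)$, and a new node seems to reveal $F''$ in only one direction. Indeed, a finite difference Newton step takes at least $i$ new nodes, and the order of the multipoint secant method is the root of $t^{i+1}=t^i+1$ [10]. Structured quasi-Newton methods converge superlinearly [7], but that theory gives no order above 1. We show that three nodes on a line through a fixed cluster of old nodes reveal all of $F''$. The lower bound shows that, for $i\ge 60$, no arrangement of nodes gives a higher order.

Our lower bound uses perturbations that leave the data unchanged, as in Brent, Winograd and Wolfe [4] and Woźniakowski [14]. It also hides the solution in unexplored directions, as in Nemirovsky and Yudin [9]. Related work includes doubly logarithmic lower bounds for second-order optimization [2], order bounds for root-finding without memory [5, 6], and complexity bounds for Gauss–Newton methods [15]. The difficulty here is that (1.4) is not local: a perturbation must be hidden from every segment joining two nodes. We know of no earlier dimension-independent order above 1, and no sharp bound on the order, for these data at nonzero residual.

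Norms are Euclidean norms or the induced operator norms, and $U(x,r)$ is the open ball with center $x$ and radius $r$.

## 2. Local convergence analysis of (ATPM)

We first define the *anchored three-point method* (ATPM). Choose an anchor $y\in D$, a starting point $v_0$ and a number $\tau_0>0$. Put $\tau_{k+1}=\tau_k^2$ and choose $0<a_k\le\tau_k^3$. Let $e_1,\ldots,e_i$ be the coordinate vectors, and set

$$p_k(s)=y+s(v_k-y).$$

Cycle $k$ uses the three nodes $p_k(1-\tau_k)$, $p_k(1)=v_k$ and $p_k(1+\tau_k)$, together with the anchor nodes $y$ and $y+a_ke_l$, $1\le l\le i$. Define

$$\begin{aligned}
A_k&=[p_k(1+\tau_k),p_k(1-\tau_k);F],\\
G_{k,l}(s)&=s^2a_k^{-1}\big([p_k(s),y+a_ke_l;F]-[p_k(s),y;F]\big),\\
S_{k,l}&=\tau_k^{-2}\big(G_{k,l}(1+\tau_k)-2G_{k,l}(1)+G_{k,l}(1-\tau_k)\big).
\end{aligned}\tag{2.1}$$

Let $Q_k$ be the matrix whose $l$-th column is $S_{k,l}^TF(v_k)$. The next approximation is

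$$v_{k+1}=v_k-(A_k^TA_k+Q_k)^{-1}A_k^TF(v_k).\tag{2.2}$$

**Theorem 2.1.** *Let $F:D\to\mathbb R^j$ be twice continuously differentiable, and let $\Lambda\ge1$. Assume:*

1. *$\nabla f(x^\star)=0$, and $\nabla^2f(x^\star)$ has an inverse of norm at most $\Lambda$;*
2. *$F''$ is $\Lambda$-Lipschitz on $D$, and $\|F^{(m)}(x^\star)\|\le\Lambda$ for $m=0,1,2$;*
3. *$1/\Lambda\le\|y-x^\star\|\le\Lambda$, and $D$ contains $U(x^\star,1/\Lambda)$ and $U(y,1/\Lambda)$.*

*Put $E_k=\|v_k-x^\star\|+\tau_k$. Then there is $C=C(i,\Lambda)\ge1$ such that, if $E_0\le1/(2C)$, (ATPM) is well defined and*

$$E_{k+1}\le CE_k^2,\qquad E_k\le2^{-2^k}.\tag{2.3}$$

*Moreover, the $a_k$ can be chosen so that the R-order per node is at least $\sqrt[3]2$. For a prescribed accuracy $\varepsilon\le1/4$, they can be chosen so that $i+1+3\lceil\log_2\log_2(1/\varepsilon)\rceil$ nodes suffice.*

*Proof.* Implied constants depend only on $i$ and $\Lambda$. If $E_k$ is small, all nodes lie in $D$, and each divided difference in (2.1) has distinct arguments. By (1.4),

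$$\frac{[x,y+a_ke_l;F]-[x,y;F]}{a_k}=\int_0^1(1-t)\,\partial_lF'(y+t(x-y))\,dt+O(a_k).$$

Take $x=p_k(s)$ and change variables. This gives

$$G_{k,l}(s)=\int_0^s(s-t)\,\partial_lF'(p_k(t))\,dt+O(a_k).\tag{2.4}$$

The second derivative of this integral with respect to $s$ is $\partial_lF'(p_k(s))$. Its second difference quotient is therefore an average of $\partial_lF'(p_k(s))$ over $|s-1|\le\tau_k$. Hence

$$S_{k,l}=\partial_lF'(v_k)+O(\tau_k+a_k/\tau_k^2)=\partial_lF'(v_k)+O(\tau_k).$$

The segment defining $A_k$ has midpoint $v_k$, so $A_k=F'(v_k)+O(\tau_k^2)$. It follows that

$$\begin{aligned}
A_k^TA_k+Q_k&=\nabla^2f(x^\star)+O(E_k),\\
A_k^TF(v_k)&=\nabla^2f(x^\star)(v_k-x^\star)+O(E_k^2).
\end{aligned}$$

For small $E_k$, the first matrix is invertible and $\|v_{k+1}-x^\star\|=O(E_k^2)$. Since $\tau_{k+1}\le E_k^2$, induction gives (2.3).

For the R-order, put $a_k=\tau_{(m+1)^2}^3$ whenever $m^2\le k<(m+1)^2$. Then $k$ cycles use at most $3k+i(\sqrt k+1)+1$ nodes. Thus $n$ nodes complete at least $n/3-O(\sqrt n)$ cycles. Taking $u_n$ to be the latest $v_k$ gives R-order at least $\sqrt[3]2$.

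For a prescribed accuracy, let $K=\lceil\log_2\log_2(1/\varepsilon)\rceil$ and put $a_k=\tau_K^3$ for all $k<K$. ∎

**Remark 2.2.** A cycle uses $3i+4$ divided differences, and the anchor nodes are extremely close together. Theorem 2.1 describes what exact data determine. It makes no claim about arithmetic cost or rounding errors.

## 3. A lower bound for all divided difference methods

For $\psi\in C^3(\mathbb R^i)$, write $\|\psi\|_3=\max_{0\le m\le3}\sup_x\|\psi^{(m)}(x)\|$. Fix

$$0<\eta\le1,\qquad 0<\beta\le\eta/100,$$

and let $\mathcal F$ consist of the maps

$$F_\psi(x)=\begin{pmatrix}x\\ \eta+\psi(x)\end{pmatrix},\qquad \|\psi\|_3\le\beta,\qquad D=\mathbb R^i.\tag{3.1}$$

For these maps,

$$\nabla f(x)=x+(\eta+\psi(x))\nabla\psi(x),\qquad \|\nabla^2f(x)-I\|\le0.02.\tag{3.2}$$

So (1.1) has a unique solution $z(\psi)$, with $\|z(\psi)\|\le2\beta$ and residual norm between $\eta/2$ and $2\eta$. The hypotheses of [1, Theorem 2.1] hold, in the notation of that paper, with $B=1$, $M=M_0=\beta/2$, $N=\beta/6$, $\alpha=2$ and residual bound $2\eta$.

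**Theorem 3.1.** *Let $i\ge60$. There is $C=C(i,\eta,\beta)$ such that, for every divided difference method, some $F\in\mathcal F$ satisfies*

$$\|u_n-x^\star\|\ge\exp(-C\,2^{n/3})\qquad\text{for all }n\ge0.\tag{3.3}$$

We need some notation and two lemmas. Let $X$ be a set of $n$ nodes. A scalar function $\phi$ is *invisible on $X$* if it vanishes on $X$ and $[x,x';\phi]=0$ for all distinct $x,x'\in X$.

For $z\in\mathbb R^i$, let $\Phi(X,z)$ be the supremum of those $u>0$ for which there are invisible functions $\phi_1,\ldots,\phi_{30}$ such that

$$\nabla\phi_1(z),\ldots,\nabla\phi_{30}(z)\ \text{are orthonormal},\qquad|\phi_k(z)|\le1,\qquad\|\phi_k\|_3\le1/u.\tag{3.4}$$

The quantity $\Phi(X,z)$ measures how far a solution at $z$ can still be moved without changing the data.

We write $a\lesssim b$ if $a\le C(n+2)^Cb$, with $C$ depending only on $i,\eta,\beta$. Fix a smooth even function $\theta:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

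For $P=c(n+2)^2$ with a sufficiently large $c=c(i)\ge8$, there are 30 orthonormal vectors $\xi$, each satisfying

$$|\xi^T(p-p')|\ge\|p-p'\|/P\qquad(p,p'\in X\cup\{z\}).\tag{3.5}$$

Indeed, for a random orthonormal frame, each of these inequalities fails with probability $O(1/P)$. Given $\xi$, we call $s=\xi^T(x-z)$ the *height* of $x$.

**Lemma 3.2.** *Let $0<\rho'\le\rho\le1$.*

*(a) If $U(z,\rho)$ contains at most one node, then $\Phi(X,z)\gtrsim\rho^2$.*

*(b) Suppose that $U(z,\rho)$ contains at most two nodes, and that $U(z,\rho')$ contains exactly one, which lies within $\rho'/(2P)$ of $z$. Then $\Phi(X,z)\gtrsim\rho\rho'$.*

*Proof.* Fix one of the 30 vectors $\xi$. Distinct nodes have distinct heights. The mean gradient of a function $g(s)$ on a segment is $\xi$ times a scalar divided difference of $g$. Hence $g(s)$ is invisible if $g$ vanishes at the heights of all nodes. Nodes outside $U(z,\rho)$ have $|s|\ge\rho/P$.

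In (a), let $s'$ be the height of the node in $U(z,\rho)$, or put $s'=0$ if there is none. Take

$$g(s)=(s-s')\,\theta(Ps/\rho).$$

In (b), we may assume by (a) that $U(z,\rho)$ contains two nodes. Their heights satisfy $|s''|\ge\rho'/P$ and $|s'|\le|s''|/2$. Take

$$g(s)=-\frac{(s-s')(s-s'')}{s'+s''}\,\theta(Ps/\rho).$$

In both cases $g'(0)=1$ and $|g(0)|\le1$. The norms are $\lesssim\rho^{-2}$ and $\lesssim(\rho\rho')^{-1}$, respectively. ∎

The next lemma is the counterpart of (2.4). It shows that part of the second derivative stays hidden unless three recent nodes are almost collinear with an old one.

**Lemma 3.3.** *Let $i\ge60$ and $0<R\le H\le1$. Let $X$ be the disjoint union of $Y$ and $Z$, where $Z$ has 30 elements. Assume:*

1. *every point of $Y$, and every line through two points of $Y$, is at distance at least $H$ from $z$;*
2. *$Z$ meets $U(z,R)$, and the distance $\Delta$ from $z$ to the affine hull of $Z$ is positive;*
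3. *every three-element set $T\subset Z$ that meets $U(z,R)$ contains a point $x$ such that, for all $y\in Y$,*

$$\max_{x'\in T}\operatorname{dist}(x',\text{line }xy)\ge R\min\{R,d_T\},\qquad d_T=\max_{x'\in T}\|x'-z\|.\tag{3.6}$$

*Then $\Phi(X,z)\gtrsim\Delta RH^5$.*

*Proof.* Let $\ell$ be any affine function that vanishes on $Z$ and has $\|\nabla\ell\|\le1$. We shall construct an invisible $\phi$ with

$$\phi=\ell^2\ \text{near }z,\qquad\|\phi\|_3\lesssim R^{-1}H^{-5}.\tag{3.7}$$

This suffices. Since $i\ge60$, there are affine functions $\ell_1,\ldots,\ell_{30}$ that vanish on $Z$, have orthonormal gradients, and satisfy $\ell_1(z)=\Delta$ and $\ell_k(z)=0$ for $k>1$. By (3.7) and polarization, there are invisible functions equal near $z$ to $\ell_1^2/(2\Delta)$ and to $\ell_1\ell_k/\Delta$, $k>1$. They satisfy (3.4) with $u\gtrsim\Delta RH^5$.

We first build a function equal to $\ell^2$ near $z$. We then cancel its divided differences by corrections supported in thin tubes around the segments.

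*Step 1: the main term.* Fix $\xi$ satisfying (3.5), and write $x=z+s\xi+\bar x$ with $\bar x\perp\xi$. An *edge* $e$ is an unordered pair of distinct nodes. Its line has the form $\bar x=g_e(s)$, where $g_e$ is affine and $\|g_e'\|\le P$. Let $\ell_e(s)$ be the value of $\ell$ on this line at height $s$. Define a pseudometric on edges by

$$\sigma(e,e')=\max_{|s|\le1}\|g_e(s)-g_{e'}(s)\|.$$

Put $r=R/P^2$. For each edge, $\{\|g_e(s)\|:|s|\le r\}$ is an interval of length at most $2Pr$. There are at most $n^2/2$ edges, so one of the intervals

$$[kPr,(k+1)Pr],\qquad1\le k\le2n^2+1,$$

meets none of these sets. Fix such a $k$, and note that $(k+1)Pr\le R/2$.

Call $e$ *near* if $\|g_e(0)\|<kPr$, and *far* otherwise. A near edge and a far edge are at $\sigma$-distance at least $r$. By assumption 1, every near edge has a node in $Z$.

Let $\zeta(\bar x)$ be a smooth cutoff that equals 1 for $\|\bar x\|\le kPr$ and 0 for $\|\bar x\|\ge(k+1)Pr$, with $m$-th derivatives $\lesssim r^{-m}$ for $m\le3$. Set

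$$b(s)=\tfrac12s^2\theta(s/r),\qquad\phi_0(x)=\ell(x)^2\,b''(s)\,\zeta(\bar x).$$

Then $\phi_0=\ell^2$ near $z$. Assumption 2 gives $|\ell|\le2R$ on the support of $\phi_0$, so $\|\phi_0\|_3\lesssim1/R$. Also, for an absolute constant $c_0$,

$$|b'(s)|\le c_0\min\{r,|s|\}.\tag{3.8}$$

*Step 2: an affine function for each relevant edge.* Call a near edge *marked* if it joins a node of $Y$ to a node of $Z$ whose height $s_e$ lies in $[-1,1]$. For two marked edges with different nodes in $Z$, put

$$m(e,e')=\frac{b(s_e)-b(s_{e'})}{s_e-s_{e'}}.$$

By (3.8), $|m(e,e')|\le c_0r$.

Consider three marked edges whose nodes in $Z$ form a three-element set $T$, and let $d$ be their $\sigma$-diameter. If $T$ misses $U(z,R)$, then $b$ vanishes at all three heights. Otherwise (3.6) gives $d\ge R\min\{R,d_T\}$, because each point of $T$ is within $d$ of each of the three lines. In both cases, (3.8) shows that $|m|\le c_0d/R$ for each pair of these edges.

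With $K=2c_0/R$, we obtain

$$|m(e,e')-m(a,a')|\le K\operatorname{diam}\{e,e',a,a'\}\tag{3.9}$$

whenever both terms are defined. Indeed, if only two nodes of $Z$ occur, the left side is zero. Otherwise each of the two pairs belongs to a triple of the kind just considered.

Following McShane's extension formula [8], define for each marked edge

$$\gamma_e=\min\Big\{c_0r,\ \min_{a,a'}\big[m(a,a')+K\sigma(e,a)+K\sigma(e,a')\big]\Big\}.$$

The inner minimum runs over the pairs for which $m$ is defined. The definition and (3.9) give

$$|\gamma_e|\le c_0r,\qquad|\gamma_e-\gamma_{e'}|\le2K\sigma(e,e'),\qquad|\gamma_e-m(e,e')|\le K\sigma(e,e').\tag{3.10}$$

Set

$$L_e(s)=b(s_e)+\gamma_e(s-s_e).$$

For an affine function $L$, write $\|L\|=\max_{|s|\le1}|L(s)|$ and

$$W_e(L)=\ell_eL'-\ell_e'L.$$

This Wronskian is constant. Since $\ell_e(s_e)=0$, it equals $-\ell_e'L(s_e)$.

For marked edges $e,e'$, (3.10) gives

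$$|(L_e-L_{e'})(s_e)|\le K\sigma(e,e')\,|s_e-s_{e'}|.$$

Furthermore,

$$|\ell_e'|\,|s_e-s_{e'}|=|\ell_e(s_{e'})-\ell_{e'}(s_{e'})|\le\sigma(e,e').$$

Therefore

$$\|L_e-L_{e'}\|\le6K\sigma(e,e'),\qquad|W_e(L_e-L_{e'})|\le K\sigma(e,e')^2.\tag{3.11}$$

We also have

$$\|L_e\|\lesssim r,\qquad|W_e(L_e)|\lesssim r^2.\tag{3.12}$$

*Step 3: two slabs in which the lines are separated.* For each pair of edges, choose a minimizer of $\|g_e-g_{e'}\|$ on $[-1,1]$. These minimizers and the heights of the nodes form a set of at most $n^4$ numbers.

Put $\mu=H/(6P(n^4+1))$. There are intervals $I_\pm$ of length $\mu$, inside $\pm(H/(2P),H/P)$, at distance at least $\mu$ from all these numbers.

Let $g=g_e-g_{e'}$, with chosen minimizer $s_0$, and let $s\in I_\pm$. Then

$$\mu\|g'\|\le\|g(s)-g(s_0)\|\le2\|g(s)\|,\qquad\sigma(e,e')\le\|g(s)\|+2\|g'\|.$$

Consequently

$$\|g_e(s)-g_{e'}(s)\|\ge\mu\,\sigma(e,e')/5\qquad(s\in I_\pm).\tag{3.13}$$

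Let $\omega(s)$ be smooth, equal to 1 between $I_-$ and $I_+$, and equal to 0 beyond them, with $|\omega^{(m)}|\lesssim H^{-m}$ for $m\le5$. It equals 1 on the support of $b$. It is locally constant at the height of every node, and vanishes near the height of every node of $Y$.

*Step 4: the corrections.* We patch the $L_e$ together scale by scale, in the manner of Whitney [13]. Let $\sigma_1<\dots<\sigma_{J-1}$ be the positive distances below $r$ between near edges, and put $\sigma_J=r$.

The *classes of level $\nu$* are the components of the graph on near edges in which $e,e'$ are adjacent when $\sigma(e,e')<\sigma_\nu$. Classes of different levels are regarded as distinct objects. A class $\mathcal C$ of level $\nu$ has diameter at most $n^2\sigma_\nu$, and it is at distance at least $\sigma_\nu$ from all other edges, near or far. If $\nu<J$, the class $\mathcal C^+$ of level $\nu+1$ containing it also has diameter at most $n^2\sigma_\nu$.

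Keep only the classes that contain a marked edge, and choose a marked edge $e(\mathcal C)$ in each. For a class of level $\nu$, define

$$L_{\mathcal C}=\begin{cases}L_{e(\mathcal C)}-L_{e(\mathcal C^+)},&\nu<J,\\ L_{e(\mathcal C)},&\nu=J,\end{cases}\qquad\kappa_{\mathcal C}=W_{e(\mathcal C)}(L_{\mathcal C}).$$

By (3.11) and (3.12),

$$\|L_{\mathcal C}\|\lesssim\sigma_\nu/R,\qquad|\kappa_{\mathcal C}|\lesssim\sigma_\nu^2/R.\tag{3.14}$$

Edges in a class of level 1 are at distance zero, so the marked ones have the same $L_e$ by (3.11). Telescoping gives

$$\sum_{\mathcal C\ni e}L_{\mathcal C}=L_e\qquad\text{for every marked edge }e.\tag{3.15}$$

Define

$$\chi_{\mathcal C}(x)=1-\prod_{e\in\mathcal C}\left[1-\theta\left(\frac{10\|\bar x-g_e(s)\|}{\mu\sigma_\nu}\right)\right].$$

This function equals 1 near the lines of $\mathcal C$. For $s\in I_\pm$, it vanishes near the lines of all other edges, by (3.13). With $\lambda_{\mathcal C}(x)=\ell(x)-\ell_{e(\mathcal C)}(s)$, set

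$$\phi_{\mathcal C}=\chi_{\mathcal C}\big[\lambda_{\mathcal C}^2(L_{\mathcal C}\omega)''+2\kappa_{\mathcal C}\lambda_{\mathcal C}\omega'\big],\qquad\phi=\phi_0-\sum_{\mathcal C}\phi_{\mathcal C}.\tag{3.16}$$

Each $\phi_{\mathcal C}$ is supported where $s\in I_\pm$, and $|\lambda_{\mathcal C}|\lesssim\sigma_\nu$ on its support. In Leibniz's rule, each differentiation costs a factor $\lesssim(H\sigma_\nu)^{-1}$. Thus (3.14) yields

$$\|\phi_{\mathcal C}\|_3\lesssim(H\sigma_\nu)^{-3}\big(\sigma_\nu^2\|L_{\mathcal C}\|H^{-2}+\sigma_\nu|\kappa_{\mathcal C}|H^{-1}\big)\lesssim R^{-1}H^{-5}.$$

There are at most $n^6$ classes, so (3.7) holds.

*Step 5: invisibility.* All terms of $\phi$ vanish at all nodes. Hence the derivative of $\phi$ along any edge has mean zero on that edge. No edge is orthogonal to $\xi$, so it remains to show that $\nabla_{\bar x}\phi$ has mean zero on every edge.

On a far edge this gradient vanishes identically. On a near edge $e$ it equals

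$$2\nabla_{\bar x}\ell\,\Big\{\ell_eb''-\sum_{\mathcal C\ni e}\big[(\ell_e-\ell_{e(\mathcal C)})(L_{\mathcal C}\omega)''+\kappa_{\mathcal C}\omega'\big]\Big\}.\tag{3.17}$$

Integrate between the heights of the two nodes. Since $\omega'=0$ at both heights, integration by parts gives

$$\int\ell_{e(\mathcal C)}(L_{\mathcal C}\omega)''\,ds=\kappa_{\mathcal C}\int\omega'\,ds.$$

The integral of the braces in (3.17) is therefore

$$\int\ell_eb_e''\,ds=\big[\ell_eb_e'-\ell_e'b_e\big],\qquad b_e=b-\omega\sum_{\mathcal C\ni e}L_{\mathcal C}.\tag{3.18}$$

If both nodes lie in $Z$, then $\ell_e\equiv0$. Otherwise $e$ joins $Y$ to $Z$. At its node in $Y$, we have $b_e=b_e'=0$. At its node in $Z$, we have $\ell_e=0$, and also $b_e=0$:

* if $e$ is unmarked, the height of this node lies outside $[-1,1]$;
* if $e$ is marked, (3.15) gives $b_e(s_e)=b(s_e)(1-\omega(s_e))=0$.

So (3.18) vanishes in every case, and $\phi$ is invisible. ∎

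*Proof of Theorem 3.1.* Fix a method. A *flat of time $n$* is the affine hull of a nonempty set of at most 30 of the nodes $x_1,\ldots,x_n$.

*Step 1: construction of the problem.* Start with $\psi_0=0$ and $h_0=1$. Given $\psi_n$, $h_n$ and $x_1,\ldots,x_n$, put

$$z_n=z(\psi_n),\qquad\Phi_n=\Phi(\{x_1,\ldots,x_n\},z_n).$$

The construction keeps these nodes outside $U(z_n,h_n)$, so $\Phi_n\gtrsim h_n^2>0$ by Lemma 3.2(a). Let $u_n$ and $x_{n+1}$ be the choices made by the method from the data of $F_{\psi_n}$.

Choose functions satisfying (3.4) with $u=\Phi_n/2$. For $w\in\mathbb R^{30}$, write $\phi_w=\sum_kw_k\phi_k$, so that $\|\phi_w\|_3\le11\|w\|/\Phi_n$. We take $\psi_{n+1}=\psi_n+\phi_w$ for a suitable $w$ with

$$\|w\|\le\rho_n:=\frac{\beta\min\{\Phi_n,h_n\}}{100(n+1)^2}.$$

The norms of all these increments sum to less than $\beta$.

Write $z_w=z(\psi_n+\phi_w)$. From (3.2) and (3.4), $\|z_w-z_n\|\le2\rho_n$. Let $v\in\mathbb R^{30}$ be a unit vector and put $\xi_v=\nabla\phi_v(z_n)$, which is also a unit vector. Then

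$$\|\nabla\phi_v(z_w)-\xi_v\|\le0.01,\qquad|\phi_v(z_w)|\le6.$$

Implicit differentiation of the equation $\nabla f=0$, for the perturbed objective, gives

$$\partial_vz_w=-(\nabla^2f)^{-1}\big[(\eta+\psi_n+\phi_w)\nabla\phi_v+\phi_v\nabla(\psi_n+\phi_w)\big],$$

with all terms evaluated at $z_w$. The bracket is within $\eta/10$ of $\eta\xi_v$. Hence

$$\xi_v^T\partial_vz_w\le-\eta/2.\tag{3.19}$$

Given an affine subspace of dimension at most 29, choose $v$ so that $\xi_v$ is orthogonal to it. By (3.19), on each line parallel to $v$, the parameters $w$ for which $z_w$ is within $2h$ of the subspace have measure at most $8h/\eta$. By Fubini's theorem, they occupy a fraction $O(h/(\eta\rho_n))$ of the ball $\|w\|\le\rho_n$.

The flats of time $n+1$, together with the point $u_n$, number at most $(n+2)^{30}$. Put

$$h_{n+1}=c_1\eta\rho_n(n+2)^{-30},$$

with a small absolute constant $c_1\le1$. We can then choose $w$ so that $z_{n+1}=z_w$ is at distance at least $2h_{n+1}$ from all of them. Note that

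$$h_{n+1}\gtrsim\min\{\Phi_n,h_n\},\qquad h_{n+1}\le h_n/2,\qquad\|z_{n+1}-z_n\|\le h_n/4.\tag{3.20}$$

The $\psi_n$ converge in $\|\cdot\|_3$ to a function $\psi$ with $F_\psi\in\mathcal F$. Since $\psi-\psi_n$ is invisible on $\{x_1,\ldots,x_n\}$, the method applied to $F_\psi$ produces exactly these nodes and approximations.

The solution is $x^\star=\lim z_n$. By (3.20), $x^\star$ and all $z_m$ with $m\ge k$ lie within $h_k/2$ of one another. Putting $\delta_k=\|x_k-x^\star\|$, we obtain for $m\ge k$:

* every flat of time $k$ is at distance at least $h_k$ from $z_m$ and from $x^\star$;
* $\delta_k/2\le\|x_k-z_m\|\le2\delta_k$;
* $\|u_k-x^\star\|\ge h_{k+1}$.

*Step 2: a lower bound for $h_n$.* Define

$$\varepsilon_n=\exp\big(-\Gamma(2^{n/3}-n)\big),\qquad\Gamma\ge1.$$

This sequence decreases for large $n$, and

$$\varepsilon_{k-3}^2=\varepsilon_k\,e^{\Gamma(k-6)}.\tag{3.21}$$

Assign to $\varepsilon_{n-k}$ the *weight* $2^{-k/3}$, and extend weights linearly to products of powers. A product of strictly smaller weight exceeds a product of larger weight by more than any fixed power of $n$, once $n$ is large. This holds uniformly in $\Gamma\ge1$.

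Choose $n_0$, independently of $\Gamma$, so that the finitely many comparisons below hold for $n\ge n_0$. Since $h_{k+1}\gtrsim h_k^2$, we can next choose $\Gamma=\Gamma(i,\eta,\beta)$ so that

$$h_k\ge4\varepsilon_k\tag{3.22}$$

for $n_0-30\le k\le n_0$. Assume (3.22) up to $k=n\ge n_0$. We prove it for $k=n+1$.

*Case 1: $\max\{\delta_{n-1},\delta_n\}>\varepsilon_{n-2}$.* At most one of the first $n$ nodes lies in $U(z_n,\varepsilon_{n-2}/2)$. Lemma 3.2(a) and (3.20) give $h_{n+1}\gtrsim\varepsilon_{n-2}^2$. This suffices by (3.21).

*Case 2: $\min\{\delta_{n-4},\delta_{n-3}\}>\varepsilon_{n-5}$.* Lemma 3.2(a) at time $n-2$ gives $\Phi_{n-2}\gtrsim\varepsilon_{n-5}^2\ge\varepsilon_{n-2}$. Hence $h_{n-1}\gtrsim\varepsilon_{n-2}$. The same lemma at time $n$ gives $\Phi_n\gtrsim h_{n-1}^2\gtrsim\varepsilon_{n-2}^2$, and we conclude as in Case 1.

In the remaining cases,

$$\delta_{n-1},\delta_n\le\varepsilon_{n-2},\qquad\min\{\delta_{n-4},\delta_{n-3}\}\le\varepsilon_{n-5}.\tag{3.23}$$

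We apply Lemma 3.3 with

$$z=z_n,\quad Y=\{x_1,\ldots,x_{n-30}\},\quad Z=\{x_{n-29},\ldots,x_n\},\quad H=\varepsilon_{n-30}.$$

Each $R$ chosen below satisfies $2\varepsilon_{n-2}<R\le H$. So assumptions 1 and 2 hold, with $\Delta\ge h_n$. Once assumption 3 is verified, we have

$$h_{n+1}\gtrsim h_nRH^5.\tag{3.24}$$

The weight of $H^5$ is $5\cdot2^{-10}<0.005$, and that of $\varepsilon_{n+1}$ exceeds $1.259$. It is therefore enough to bound $h_nR$ below, in the sense of $\gtrsim$, by a product of weight at most $5/4$.

Let $x_p$ be the earliest node of a triple $T\subset Z$, so $p\le n-2$. Every line $x_py$ with $y\in Y$ is a flat of time $p$, and is thus at distance at least $4\varepsilon_p$ from $z_n$. Hence assumption 3 holds for $T$, with $x=x_p$, in either of these situations:

* **(A)** $R\le\varepsilon_p$;
* **(B)** some $x_k\in T$ has $\delta_k\le\varepsilon_p$, and $R\min\{R,d_T\}\le\varepsilon_p$.

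If $p\ge n-3$, then $T$ contains $x_{n-1}$ or $x_n$, so the first part of (B) follows from (3.23).

*Case 3: $\delta_{n-2}\le\varepsilon_{n-4}$.* Take $R=\varepsilon_{n-3}^{1/2}$. By (3.21), (A) holds for $p\le n-6$. For $p=n-5$ or $p=n-4$, at most one of $\delta_{p+1},\ldots,\delta_n$ exceeds $\varepsilon_p$, so the first part of (B) holds. The second part holds for $p\le n-3$ because $R^2=\varepsilon_{n-3}$. For $p=n-2$, it follows from

$$Rd_T\le2\varepsilon_{n-3}^{1/2}\varepsilon_{n-4}\le\varepsilon_{n-2},$$

since $\frac14+2^{-4/3}>2^{-2/3}$. Finally, $h_nR\ge\varepsilon_n\varepsilon_{n-3}^{1/2}$, which has weight $5/4$.

*Case 4: $\delta_{n-2}>\varepsilon_{n-4}\ge\delta_{n-3}$.* Take $R=\varepsilon_{n-2}^{1/2}$. By (3.21), (A) holds for $p\le n-5$. Among $\delta_{n-3},\ldots,\delta_n$, only $\delta_{n-2}$ exceeds $\varepsilon_{n-4}$. So (B) holds for $p\ge n-4$.

At time $n-1$, the ball $U(z_{n-1},\varepsilon_{n-4}/2)$ contains no nodes other than $x_{n-3}$ and $x_{n-1}$. Moreover,

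$$\|x_{n-3}-z_{n-1}\|\ge\varepsilon_{n-3},\qquad\|x_{n-1}-z_{n-1}\|\le2\varepsilon_{n-2}\le\varepsilon_{n-3}/(2P).$$

Lemma 3.2(b) and (3.20) give $h_n\gtrsim\varepsilon_{n-3}\varepsilon_{n-4}$. The resulting bound for $h_nR$ has weight $\frac12+2^{-4/3}+2^{-5/3}<1.22$.

*Case 5: $\delta_{n-2},\delta_{n-3}>\varepsilon_{n-4}$.* Take $R=\varepsilon_{n-4}$. Then (A) holds for $p\le n-4$. For $p\ge n-3$, (B) holds because $R^2\le\varepsilon_{n-2}$. Lemma 3.2(a) gives $\Phi_{n-1}\gtrsim\varepsilon_{n-4}^2\ge\varepsilon_{n-1}$, so $h_n\gtrsim\varepsilon_{n-1}$. The resulting bound for $h_nR$ has weight $2^{-1/3}+2^{-4/3}<1.20$.

These cases are exhaustive, so (3.22) holds for all $k\ge n_0$. Since $h_k$ decreases and $\|u_n-x^\star\|\ge h_{n+1}$, estimate (3.3) follows. ∎

**Corollary 3.4.** *Let $i\ge60$, and let $\beta\le\eta/100$ be sufficiently small in terms of $i$. The largest R-order that a divided difference method can guarantee on $\mathcal F$ is exactly $\sqrt[3]2$. Moreover, the least number of nodes that guarantees accuracy $\varepsilon$ on $\mathcal F$ is*

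$$3\log_2\log_2(1/\varepsilon)+O(1)\qquad(\varepsilon\to0),$$

*where the bounded term depends on $i,\eta,\beta$.*

*Proof.* Apply Theorem 2.1 with $\Lambda=2$, $v_0=0$, $\tau_0=\beta$ and a unit vector $y$. Then $E_0\le3\beta$ on all of $\mathcal F$. Theorem 3.1 gives the matching bounds. ∎

**Remark 3.5.** (a) Theorem 3.1 covers (1.2) with any operator $A_n$ computed from values at the iterates and divided differences between distinct iterates. The coefficients may be adaptive or matrix valued, and the memory may be unbounded. For $i\ge60$, no such choice extends the order $1.839\ldots$ of [1, Theorem 2.2], or any order above $\sqrt[3]2$, to all problems with a small nonzero residual.

(b) Some restriction on $i$ is necessary. For $i=1$, successive parabolic interpolation of $f$ has order at least $1.324\ldots$ [3]. We have not optimized the number 60, and we do not determine the maximal order in smaller dimensions.

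## 4. Numerical example

We compare (TPM) and (ATPM) on the test problem of [1].

**Example 4.1.** For $\lambda<1$, let

$$F(x)=\begin{pmatrix}x+1\\ \lambda x^2+x-1\end{pmatrix}.\tag{4.1}$$

Then

$$f'(x)=2\lambda^2x^3+3\lambda x^2+2(1-\lambda)x.$$

Thus $x^\star=0$ is a nondegenerate local minimizer, with residual norm $\sqrt2$.

Since $F$ is quadratic, (1.3) equals $F'(x_n)$, and (TPM) becomes

$$x_{n+1}=\frac{2\lambda^2x_n^3+\lambda x_n^2+2\lambda x_n}{4\lambda^2x_n^2+4\lambda x_n+2}=\lambda x_n+O(x_n^2).\tag{4.2}$$

Its local convergence is linear for $0<|\lambda|<1$, and the solution is repelling for $\lambda<-1$. The analysis in [1] covers $0<|\lambda|<\sqrt2/4$.

In (2.1) we have $A_k=F'(v_k)$ and $S_{k,1}=F''(v_k)$ exactly. So (ATPM) becomes

$$v_{k+1}=\frac{4\lambda^2v_k^3+3\lambda v_k^2}{6\lambda^2v_k^2+6\lambda v_k+2(1-\lambda)},\tag{4.3}$$

which converges locally for every $\lambda<1$. For $\lambda=1/4$ and $v_0=0.1$, it gives:

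| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $v_k$ | $4.7\cdot10^{-3}$ | $1.1\cdot10^{-5}$ | $6.0\cdot10^{-11}$ | $1.8\cdot10^{-21}$ |

Each cycle takes three new nodes. With three new nodes, (TPM) divides the error by about 64.

The same formulas hold coordinatewise for a product of $i$ copies of (4.1). Once the $i+1$ anchor nodes are placed, a cycle still takes three nodes.

## References

[1] I. K. Argyros and H. Ren, *Local convergence of a three-point method for solving least problems*, Nonlinear Funct. Anal. Appl. **17** (2012), 131–141.

[2] Y. Arjevani, O. Shamir and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Math. Program. **178** (2019), 327–360.

[3] R. P. Brent, *Algorithms for Minimization without Derivatives*, Prentice-Hall, Englewood Cliffs, 1973.

[4] R. Brent, S. Winograd and P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math. **20** (1973), 327–341.

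[5] R. A. Castro Marín, *Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations*, arXiv:2611.08801 (2026).

[6] M. J. Colbrook, *Adversarial Wronskians: A proof of the Kung–Traub conjecture*, arXiv:2610.40660 (2026).

[7] J. E. Dennis Jr., H. J. Martínez and R. A. Tapia, *Convergence theory for the structured BFGS secant method with an application to nonlinear least squares*, J. Optim. Theory Appl. **61** (1989), 161–178.

[8] E. J. McShane, *Extension of range of functions*, Bull. Amer. Math. Soc. **40** (1934), 837–842.

[9] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[10] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[11] F. A. Potra, *On an iterative algorithm of order 1.839… for solving nonlinear operator equations*, Numer. Funct. Anal. Optim. **7** (1984–85), 75–106.

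[12] S. M. Shakhno and O. P. Gnatyshyn, *On an iterative algorithm of order 1.839… for solving the nonlinear least squares problems*, Appl. Math. Comput. **161** (2005), 253–264.

[13] H. Whitney, *Analytic extensions of differentiable functions defined in closed sets*, Trans. Amer. Math. Soc. **36** (1934), 63–89.

[14] H. Woźniakowski, *Generalized information and maximal order of iteration for operator equations*, SIAM J. Numer. Anal. **12** (1975), 121–135.

[15] N. Yudin and A. Gasnikov, *Optimal Gauss–Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355 (2026).
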